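# Localized eigenvectors of the regularized normalized Laplacian for random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regularized normalized Laplacian of a random geometric graph (RGG) in the thermodynamic regime, with average degree $\gamma\ge1$, dimension $d\ge2$, any norm, and regularization parameter $\alpha>0$. The grid used to approximate this matrix has a spectral gap and extended eigenvectors. We show that the RGG behaves in the opposite way on an interval $[0,\lambda_*]$ whose length, for fixed $\alpha$ and large $\gamma$, is asymptotic to that gap. Every subinterval contains a positive fraction of the eigenvalues. Suppose that $\alpha$ is algebraic or lies outside a Lebesgue null set. Then, in a suitable orthonormal eigenbasis, all but an arbitrarily small fraction of these eigenvectors carry nearly all their mass on a bounded number of vertices, although the regularization couples every pair of vertices. For the same $\alpha$, the limiting operator has pure point spectrum in $[0,\lambda_*]$, with a basis of exponentially decaying eigenvectors.

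## I. Introduction

The lowest eigenvectors of a normalized Laplacian are the slow modes of diffusion on a network and the input to spectral clustering. Whether they spread over the network or sit on a few vertices decides what they can reveal about it.

Let $\mathcal X_n$ consist of $n$ independent uniform points of the unit torus of dimension $d\ge2$. The RGG joins two points when their distance, in a fixed norm $\|\cdot\|$, is at most $r_n$. In the thermodynamic regime a ball of radius $r_n$ has volume $\gamma/n$, with $\gamma$ fixed [1]. The graph is then disconnected, and one regularizes it by adding the weight $\alpha/n$ between all pairs of vertices [2]. On sparse random graphs without geometry, regularization restores concentration of the Laplacian [3], and it is used to suppress eigenvectors carried by small sets [4].

In [5], extending [6], the authors compare the limiting eigenvalue distribution of the regularized normalized Laplacian with that of a deterministic geometric graph on a grid (DGG). In [7] they use the DGG to describe the eigenvalues near zero. However, a bound in Lévy distance controls neither the edge of the spectrum nor the eigenvectors. Later work gives central limit theorems for linear eigenvalue statistics [8] and numerical evidence of localization for other matrices of the RGG [9]. Eigenvectors supported on symmetric motifs are also known [10]. We know of no earlier description of the typical low eigenvectors of the regularized matrix.

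We prove that, for $\gamma\ge1$ and for algebraic or almost every $\alpha$, most of these eigenvectors are localized. For large $\gamma$ this holds on asymptotically the whole gap of the DGG. There are two difficulties.

The first is that the disorder is discrete. The classical multiscale analysis [11], [12] needs a Wegner estimate, which fails here because the eigenvalue distribution has atoms. Localization is known near the spectral edge for Bernoulli and Poisson potentials in the continuum [13], [14], and for Bernoulli potentials on $\mathbb Z^d$ [15]–[17]. These proofs use unique continuation, which fails on an RGG. We take from [11], [18] the use of sparse singular sets and Schur complements, and from [18] the idea of removing a resonance through successive annuli; see also the martingale argument of [19]. Our substitute for unique continuation is a count of negative eigenvalues, which we change by inserting twin vertices. It is completed by an arithmetic bound in the spirit of [20].

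The second difficulty is that the regularized matrix is dense. Its rank-one part couples localized states at any distance, and such a term can spread eigenvectors even when it is added to a diagonal matrix [21]. We show that no rank-one perturbation mixes more than a bounded number of eigenvectors on average, whatever the level spacings are.

## II. Spectral Analysis

Let $A$ be the adjacency matrix and $D=\operatorname{diag}(\deg(x)+\alpha)$. The regularized normalized Laplacian of [5] is
$$\hat{\mathcal L}(\mathcal X_n)=\mathcal L(\mathcal X_n)-vv^{T},\qquad \mathcal L=I-D^{-1/2}AD^{-1/2},\qquad v=\sqrt{\alpha/n}\,D^{-1/2}\mathbf 1 .$$
The vector $v$ has length at most one. Seen from a vertex, $\hat{\mathcal L}(\mathcal X_n)$ converges to the bounded operator $\mathcal L(\mathcal P)$. Here $\mathcal P$ is the Poisson graph on $\mathbb R^d$ with connection radius $1$ and average degree $\gamma$.

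We call $\alpha>0$ *admissible* if there is $C_\alpha$ such that
$$|p(\alpha)|\ge e^{-C_\alpha T^4}$$
for every integer $T\ge1$ and every integer polynomial $p$ with $p(\alpha)\neq0$, degree at most $T$ and coefficients bounded by $e^T$. Algebraic numbers are admissible by Liouville's inequality. Almost every $\alpha$ is admissible by the Borel–Cantelli lemma. Indeed, there are at most $e^{4T^2}$ such polynomials, and $|p(\alpha)|<e^{-T^4}$ places $\alpha$ within $e^{-T^3}$ of a root.

For a sufficiently large constant $C$, depending only on $d$ and the norm, put
$$\Lambda=\log(2+\gamma+\alpha+1/\alpha),\qquad \gamma_+=\gamma+C\big(\sqrt{\gamma\Lambda}+\Lambda\big),\qquad \lambda_*=\frac{\alpha}{\gamma_++\alpha}.$$
The *mass* of a vector on a set of vertices is the sum of its squared coordinates there.

**Theorem 1.** *Let $d\ge2$, $\gamma\ge1$, and let $\alpha$ be admissible. For every $\varepsilon>0$ there is $M$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. The matrix $\hat{\mathcal L}(\mathcal X_n)$ has an orthonormal eigenbasis in which, with at most $\varepsilon n$ exceptions, each vector with eigenvalue in $[0,\lambda_*]$ has mass at least $1-\varepsilon$ on some $M$ vertices.*

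Exceptions must be allowed, since the kernel is spanned by $D^{1/2}\mathbf 1$. A basis must be chosen, since isolated cliques produce eigenvalues with multiplicity of order $n$. We do not claim that the $M$ vertices are close to each other.

**Theorem 2.** *Under the same assumptions, almost surely $\mathcal L(\mathcal P)$ has pure point spectrum in $[0,\lambda_*]$. The corresponding subspace has an orthonormal basis of exponentially decaying eigenvectors.*

Both theorems hold above the percolation threshold. The passage from $\mathcal L$ to $\hat{\mathcal L}$ rests on a deterministic fact.

**Lemma 1.** *Let $(\varphi_i)$ be an orthonormal eigenbasis of a real symmetric $n\times n$ matrix $L$, let $v\in\mathbb R^n$, and let $q\ge1$. There are an orthonormal eigenbasis $(\psi_j)$ of $L-vv^T$ and a set $\mathcal I$ of at most $2qn$ pairs such that*
$$\sum_{(i,j)\notin\mathcal I}\langle\varphi_i,\psi_j\rangle^2\le\frac{20n}{q}.$$

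Next we locate the eigenvalues. In particular, the number of eigenvectors covered by Theorem 1 is of order $n$.

**Lemma 2.** *Let $\gamma,\alpha>0$ be arbitrary.*

*(i) For each open subinterval of $(0,1)$ there is $c>0$ such that, with probability tending to one, it contains at least $cn$ eigenvalues of $\hat{\mathcal L}(\mathcal X_n)$. If $\mathcal P$ percolates, the spectrum of $\mathcal L(\mathcal P)$ on the infinite cluster almost surely contains $[0,1]$.*

*(ii) The second smallest eigenvalue of $\hat{\mathcal L}(\mathcal X_n)$ is $(\alpha+o(1))\log\log n/\log n$ in probability.*

The proofs are in the appendices.

## III. Comparison with the DGG

Let the DGG have degree $\gamma'>0$. Plane waves diagonalize its regularized normalized Laplacian, and its nonzero eigenvalues are at least $\alpha/(\gamma'+\alpha)$. All multiplicities are $o(n)$. By translation invariance, every coordinate of every unit eigenvector is therefore $o(1)$.

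As $\gamma\to\infty$ we have $\gamma'/\gamma\to1$, so
$$\lambda_*=(1+o(1))\frac{\alpha}{\gamma'+\alpha}\qquad\text{whenever }|\log\alpha|=o(\gamma).$$
This includes fixed $\alpha$ and the choice $\alpha=\gamma$ common in clustering. The RGG thus fills the gap of the DGG with eigenvalues, and its own gap closes at the rate in Lemma 2. For admissible $\alpha$, most eigenvectors in asymptotically the whole gap are localized in the sense of Theorem 1. We make no localization claim above $\lambda_*$ or for inadmissible $\alpha$.

## Appendix A. Multiscale Analysis

We work with $\mathcal P$ and normalize the norm so that it dominates the maximum norm $|\cdot|$. Distances, diameters and lengths refer to $|\cdot|$, and unit balls to $\|\cdot\|$. For vectors and matrices indexed by vertices, $\|\cdot\|$ denotes the Euclidean and operator norms. In this appendix, $c$ and $O(\cdot)$ depend only on $d$ and the norm. Put
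$$K=\gamma_+-11,\qquad \lambda_0=\frac{\alpha}{K+10+\alpha}>\lambda_*,\qquad t=5\lambda_0,\qquad m=\lambda_0/K .$$

For $0<\lambda\le\lambda_0$ let $\mu=1-\lambda$ and $P=\mu D-A$. Then $\mathcal L\varphi=\lambda\varphi$ exactly when $u=D^{-1/2}\varphi$ solves $Pu=0$. For a finite vertex set $V$, let $P_V$ be the principal submatrix, with degrees counted in the whole graph, and let $G_V=P_V^{-1}$. A region stands for its set of vertices. In this appendix $\mu$ is *generic*, meaning transcendental over $\mathbb Q(\alpha)$. Hence every $G_V$ exists.

### A. Good cubes

Let $a=1000d^2$ and
$$\ell_0=\lceil e^{C_0\Lambda}\rceil,\quad \ell_{k+1}=\ell_k^a,\quad \rho_k=\ell_k^{10d},\quad \delta_0=1,\quad\delta_{k+1}=\ell_k^{12d}.$$
We take $C_0$ large and $C=C_0^2$. Then $K,\alpha,1/\alpha,1/\lambda_0,1/\mu\le\ell_0^{1/a}$. Set
$$t_0=10\lambda_0,\quad t_{k+1}=t_k-2\ell_k^{-1/2},\qquad \theta_0=1,\quad\theta_{k+1}=\theta_k-\ell_k^{-1/2}.$$
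Thus $t_k\ge t$ and $\theta_k\ge1/2$ for all $k$.

A *$k$-cube* is a cube $Q$ of the grid $\ell_k\mathbb Z^d$, and $Q^+$ is the union of $Q$ and its neighbors. We define good and bad cubes together with sets $Z_k$. Let $Z_0=\emptyset$, and let $Z_{k+1}$ be the union of $Z_k$ and the closed $\rho_k$-neighborhoods of all bad $k$-cubes.

Vertices outside $Z_k$ are *$k$-free*. Let $\Sigma_k(V)$ be the Schur complement of $P_V$ onto the $k$-free vertices. For a polygonal path $\pi$, let $|\pi|_k$ be its length outside the closed $4$-neighborhood of $Z_k$.

A $0$-cube $Q$ is good if every unit ball centered in $Q^+$ has at most $K$ points. For $k\ge1$, a $k$-cube $Q$ is good if both of the following hold.

- **(G1)** Every polygonal path $\pi$ in $Q^+$ from $x$ to $y$ has $|\pi|_k\ge\theta_k|x-y|-\delta_k$.
- **(G2)** $\Sigma_k(S)\ge t_k$ for every union $S$ of $k$-cubes in $Q^+$.

By induction, the status of a $k$-cube depends only on points within distance $2\ell_k$ of it. Membership in $Z_k$ depends only on points within distance $\delta_k$. In a good $k$-cube, $k$-free vertices have degree at most $K$, and there are $O(K)$ of them per unit cube.

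**Proposition 1.** *For generic $\mu\in[1-\lambda_0,1)$ and $k\ge0$, a $(k+1)$-cube is bad with probability at most $e^{-\ell_k}$.*

We deduce this from
$$\mathbb P(\text{a given $k$-cube is bad})\le\ell_k^{-3ad}.\tag{1}$$
The conclusion implies (1) for $k+1$, so the induction closes.

To check (1) for $k=0$, note that each unit ball centered in $Q^+$ lies in one of $O((\ell_0\gamma)^d)$ fixed balls of radius $1+1/(d\gamma)$. Each of these has mean count at most $\gamma+2$. By the Poisson tail bound, its count exceeds $K$ with probability at most $e^{-cC_0^2\Lambda}$. This gives (1) for large $C_0$.

Now fix $k$ and write $\ell=\ell_k$, $\delta=\delta_k$, $\Sigma=\Sigma_k$. "Free" means $k$-free.

### B. Unions of good cubes

An edge is *tight* if it has an endpoint within distance $3$ of $Z_k$. The *clumps* of a region $S$ are the components of the graph formed by its vertices and its tight edges. If $V$ is a union of clumps of $S$, then $\Sigma(V)$ is a principal submatrix of $\Sigma(S)$. A path of tight edges has $|\pi|_k=0$. If it starts in a good cube, (G1) keeps it within distance $2\delta$ of its start.

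Let $\pi$ be a path from $x$ to $y$ that stays within distance $1$ of the good cubes. Cut it whenever it first reaches distance $\ell/2$ from the previous cut. Applying (G1) to the pieces gives
$$|\pi|_k\ge\theta_{k+1}|x-y|-\delta.\tag{2}$$
For $k=0$, clumps are single vertices and (2) is trivial.

**Lemma 3.** *Let $V$ be a union of clumps of a finite union $S$ of good $k$-cubes. Then $\Sigma(V)\ge t_k-\ell^{-1/2}\ge t$. In particular, the block of $G_V$ on the free vertices lies between $0$ and $1/t$. For free $x,y\in V$,*
$$|G_V(x,y)|\le(2/t)\,e^{-m(|x-y|/2-\delta)}.$$

*Proof.* For $k=0$, diagonal dominance gives $P_V\ge\alpha-\lambda_0(K+\alpha)=t_0$.

For $k\ge1$, choose a representative in each clump. Group the clumps by the box that contains the representative, in a uniformly shifted grid of side $\ell/4$. Each group $V'$ is a union of clumps of $S\cap Q^+$ for some good $Q$, so $\Sigma(V')\ge t_k$. The only entries of $\Sigma(V)$ between groups are the entries $-1$ of edges between free vertices. An edge joins different groups with probability $O(\delta/\ell)$. Averaging over the shift gives $\Sigma(V)\ge t_k-O(K\delta/\ell)$, which proves the first claim.

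For the decay we follow Combes and Thomas [22]. On the component of $y$ in $V$, let $f(x)$ be the minimum of $|\pi|_k$ over graph paths from $x$ to $y$. It is constant on clumps and changes by at most $1$ along an edge. Eliminating the non-free vertices changes only entries within a clump. Hence
$$\|e^{mf}\Sigma(V)e^{-mf}-\Sigma(V)\|\le K(e^m-1)\le t/2 .$$
Thus $|G_V(x,y)|\le(2/t)e^{-mf(x)}$, and (2) applies. ∎

Below, $\kappa$ denotes a bound of the form $\ell^{O(1)}e^{-\sqrt\ell}$, which may change from line to line. All sets of free vertices that occur have size $\ell^{O(1)}$. By Lemma 3, blocks of $G_V$ between such sets at distance at least $\ell$ have norm at most $\kappa$.

### C. Counting resonances

Fix a $(k+1)$-cube $Q$ and a union $S$ of $(k+1)$-cubes in $Q^+$. Fix also a nonempty union $U\subset S$ of at most $\ell^2$ $k$-cubes.

Let $V(r)$ consist of the vertices of $S$ within distance $r$ of $U$, together with those joined to them by tight paths in $S$. Let $V_0$ be the set of vertices in $U$, and $V_j=V(100j\ell)$ for $j\ge1$. Edges of $S$ that leave $V(r)$ are not tight, so their endpoints are free.

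Let $\mathcal G_j$ be the event that all $k$-cubes of $S\setminus U$ within distance $(100j+1)\ell$ of $U$ are good. On $\mathcal G_j$, the set $V_j$ lies within distance $100j\ell+2\delta$ of $U$, and Lemma 3 applies to $V_j\setminus V_0$.

For $z\in\mathbb R^{V_0}$, let $\Psi_jz$ equal $z$ on $V_0$, vanish outside $V_j$, and satisfy $P\Psi_jz=0$ on $V_j\setminus V_0$. Define
$$X_jz=(P\Psi_jz)|_{V_0},\qquad g_jz=(P\Psi_jz)|_{S\setminus V_j},\qquad H_j=g_j^Tg_j .$$
Then $X_j$ is the Schur complement of $P_{V_j}$ onto $V_0$, so it is symmetric and invertible. On $\mathcal G_{j+1}$, with $G=G_{V_{j+1}\setminus V_0}$,
$$\Psi_{j+1}=\Psi_j-Gg_j,\qquad X_{j+1}=X_j-g_j^TGg_j,\qquad \|g_{j+1}z\|\le\kappa\|g_jz\|.\tag{3}$$
Put $X_j^\pm=X_j\pm\beta H_j$ with $\beta=2+1/t$. By (3) and Lemma 3,
$$X_j^-+H_j\le X_{j+1}^-\le X_{j+1}^+\le X_j^+-H_j .\tag{4}$$

Let $\operatorname{neg}$ count negative eigenvalues, and define the number of resonances by
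$$\nu_j=\operatorname{neg}X_j^--\operatorname{neg}X_j^+ .$$
On $\mathcal G_{j+1}$ we have $0\le\nu_{j+1}\le\nu_j\le\nu_1\le\operatorname{rank}H_1\le\ell^{d+3}$.

Let $\mathcal F_j$ be generated by the points within distance $(100j+10)\ell$ of $U$. It determines $\mathcal G_j$ and, on that event, $X_j$ and $H_j$. Put
$$\mathcal E_j=\mathcal G_{j+1}\cap\{\nu_{j+1}=\nu_j>0\}\in\mathcal F_{j+1}.$$

**Lemma 4.** *Under (1), $\mathbb P(\mathcal E_j\mid\mathcal F_j)\le1-\ell^{-d-5}$ for $j\ge1$.*

*Proof. Step 1: a resonant vector.* Let the configuration $\omega$ belong to $\mathcal E_j$. Since $\nu_{j+1}>0$, there are $w\neq0$ and $|s|\le\beta$ with
$$X_{j+1}w=sH_{j+1}w.\tag{5}$$
As $X_{j+1}$ is invertible, $g_{j+1}w\neq0$.

Let $u=\Psi_{j+1}w$ and $V'=V((100j+50)\ell)$. Let $x_*$ maximize $|u|$ among the inner endpoints of the edges of $S$ leaving $V'$. On $V_{j+1}\setminus V'$ we have $u=G_{V_{j+1}\setminus V'}A(1_{V'}u)$. Therefore
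$$0<\|g_{j+1}w\|\le\kappa|u(x_*)|.\tag{6}$$
We choose $w$ and $x_*$ as functions of $\omega$ alone.

*Step 2: resampling.* Divide each unit cube into $O(1)$ equal cubic *cells* whose points are pairwise adjacent. Color the cells by their position modulo $10\ell\mathbb Z^d$, and draw one color uniformly. The *test cells* are the cells of that color in $S$ whose distance from $U$ is between $(100j+40)\ell$ and $(100j+60)\ell$.

In each test cell write $\omega=\xi\cup\zeta_0$, where $\xi$ and $\zeta_0$ are independent Poisson processes carrying the fractions $1-1/\ell$ and $1/\ell$ of the intensity. Take independent copies $\zeta_1,\zeta_2$ of $\zeta_0$. Let $\omega^{(i)}$ use $\xi\cup\zeta_i$ in every test cell and agree with $\omega$ elsewhere.

A test cell is *active* if the following conditions hold.

- In some order, $\zeta_0,\zeta_1,\zeta_2$ have $0$, $1$ and $2$ points.
- These three points have the same neighbors in the configuration in which the cell contains only $\xi$.
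- In that configuration, the cell is at distance more than $2$ from $Z_k$.

These conditions are symmetric in the $\zeta_i$ and involve no other test cell. Condition on everything except the order of the $\zeta_i$ in the active cells. Then $\omega$ is uniform on a set $\Omega$ of configurations $\eta=(\eta_e)$, where $\eta_e\in\{0,1,2\}$ is the number of points added to $\xi$ in the active cell $e$.

Consider the event $\mathcal N$ that $\omega\in\mathcal E_j$, that the cell of $x_*$ is active with $\zeta_0=\emptyset$, and that $\omega^{(1)},\omega^{(2)}\in\mathcal G_{j+1}$. We claim that
$$\mathbb P(\mathcal N\mid\mathcal F_j)\ge\ell^{-d-4}\,\mathbb P(\mathcal E_j\mid\mathcal F_j)-2\ell^{-ad}.\tag{7}$$

Given $\omega\in\mathcal E_j$, the cell of $x_*$ is a test cell with probability at least $c\ell^{-d}$. It has at most $K$ points and is at distance more than $2$ from $Z_k$. Only $O(K)$ vertices lie within distance $2$ of it. So at least half of its volume is at distance more than $c/K$ from all unit spheres centered at vertices. Three new points within $c/K$ of such a location have the same neighbors. The cell is therefore active with $\zeta_0=\emptyset$ with probability at least $c\ell^{-d-3}K^{-2d}\ge\ell^{-d-4}$.

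The statuses of the cubes that depend on test cells are independent of $\mathcal F_j$. By (1), one of these cubes is bad in $\omega^{(i)}$ with probability at most $\ell^{-ad}$. This proves (7).

We will show that on $\mathcal N$ at least a third of $\Omega$ lies outside $\mathcal E_j$. It follows that $1-\mathbb P(\mathcal E_j\mid\mathcal F_j)\ge\frac13\mathbb P(\mathcal N\mid\mathcal F_j)$, and (7) then proves the lemma.

Assume $\mathcal N$. The status of each cube depends on at most one test cell, so $\Omega\subset\mathcal G_{j+1}$. The matrices $X_j,H_j$ are constant on $\Omega$, and $V_{j+1}$ changes only by the added points.

*Step 3: the effect of one cell.* Let $G,\Psi,X,g$ be the objects at step $j+1$ for the configuration $\eta=0$. For an active cell $e$, let $n_e\le K$ be the number of neighbors of an added point in that configuration. Let $N_e$ be the set of those neighbors that lie in $S$.

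Adding $i$ points and eliminating them by a Schur complement adds to $P$ the following matrix on $N_e$:
$$W_{e,i}=i\mu I-\frac{i}{h_i}\mathbf 1\mathbf 1^T,\qquad h_i=\mu(n_e+\alpha)-\lambda(i-1).$$
For $i=1,2$ we have $n_e+9\lambda_0\le h_i\le K+\alpha$. Hence $-2\lambda_0\le W_{e,i}\le2$.

Let $\Gamma$ be the block of $G$ on $N_e$. The vertices of $N_e$ and all their neighbors are free, so $\Sigma$ and $P$ agree on $N_e$. With Lemma 3 this gives
$$(2K+\alpha)^{-1}\le P_{N_e}^{-1}\le\Gamma\le1/t .$$
Thus $\Gamma^{-1}+W_{e,i}\ge3\lambda_0$. The matrix $T_{e,i}=W_{e,i}(I+\Gamma W_{e,i})^{-1}$ has norm at most $\ell^{O(1)}$, and
$$\langle f,T_{e,i}f\rangle=\min_y\big\{\langle y,W_{e,i}y\rangle+\langle y-f,\Gamma^{-1}(y-f)\rangle\big\}.$$
Let $y$ be the minimizer for $i=1$, so that $f=y+\Gamma W_{e,1}y$. Using $y$ as a trial vector for $i=2$ gives
$$\langle f,(2T_{e,1}-T_{e,2})f\rangle\ge\langle W_{e,1}y,\Gamma W_{e,1}y\rangle+\frac{2\lambda}{h_1h_2}\langle\mathbf 1,y\rangle^2\ge\ell^{-O(1)}\|f\|^2.\tag{8}$$

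To check the last inequality, note that $W_{e,1}=\mu$ on $\mathbf 1^\perp$. If $\lambda\ge\lambda_0/4$, the second term controls the remaining direction. If $\lambda<\lambda_0/4$, then $\mu h_1-n_e\ge\alpha-2\lambda(K+\alpha)\ge\alpha/2$. In that case $W_{e,1}\ge\ell^{-O(1)}$ and the first term suffices.

*Step 4: all cells together.* Let $N=\bigcup_eN_e$, $\Phi z=(\Psi z)|_N$ and $W_\eta=\bigoplus_eW_{e,\eta_e}$. The sets $N_e$ are at least $8\ell$ apart. Hence
$$T_\eta:=W_\eta(I+G|_{N\times N}W_\eta)^{-1}=\bigoplus_eT_{e,\eta_e}+O(\kappa).$$
Superscripts $\eta$ will denote objects at step $j+1$ in the configuration $\eta$. The resolvent identity gives
$$X^\eta=X+\Phi^TT_\eta\Phi,\qquad \Psi^\eta=\Psi-GT_\eta\Phi\ \text{ on the vertices of }\eta=0.\tag{9}$$

Put $b=\max_e\|(\Phi w)|_{N_e}\|$. Since $x_*\in N$, (9) gives $|u(x_*)|\le\ell^{O(1)}b$. By (6), $b>0$ and $\|g^\omega w\|\le\kappa b$. By (9), $\|g^\eta w-gw\|\le\kappa b$ for all $\eta\in\Omega$. Consequently $\|g^\eta w\|\le\kappa b$ for all $\eta$.

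By (3), both $\|\Phi z\|$ and $\|g^\eta z\|$ are at most $\kappa\|g_jz\|$. Combining these bounds with (5) and (9), we obtain
$$|\langle w,X^{\eta,\pm}z\rangle|\le\kappa b\,\|g_jz\|\qquad\text{for all }z\text{ and }\eta.\tag{10}$$

Suppose that $\eta\in\mathcal E_j$. By (4), $\operatorname{neg}X^{\eta,\pm}=\operatorname{neg}X_j^\pm$. Write $X[z]=\langle z,Xz\rangle$. By (4) and (10), for all real $s$,
$$X^{\eta,+}[z+sw]\le X_j^+[z]+s^2\big(X^{\eta,+}[w]+\kappa^2b^2\big),$$
$$X^{\eta,-}[z+sw]\ge X_j^-[z]+s^2\big(X^{\eta,-}[w]-\kappa^2b^2\big).$$
If the first bracket were negative, $w$ would enlarge a maximal negative subspace of $X_j^+$ to a negative subspace of $X^{\eta,+}$. If the second were positive, $w$ would enlarge a maximal nonnegative subspace of $X_j^-$ to a nonnegative subspace of $X^{\eta,-}$. Both contradict the equality of the counts. Since $\|g^\eta w\|\le\kappa b$, we conclude that $|X^\eta[w]|\le\kappa b^2$.

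Now let $e$ attain the maximum defining $b$, and put $f=(\Phi w)|_{N_e}$. Fix all coordinates of $\eta$ except $\eta_e$. If all three values of $\eta_e$ gave configurations in $\mathcal E_j$, then (9) and $T_{e,0}=0$ would give $|\langle f,T_{e,i}f\rangle|\le\kappa b^2$ for $i=1,2$. This contradicts (8). So at least a third of $\Omega$ lies outside $\mathcal E_j$. ∎

### D. Proof of Proposition 1

Let $J=\ell^{9d}$. If $\mathcal G_{J+1}$ holds and $\nu_J>0$, then $\mathcal E_j$ holds for $\ell^{d+9}$ consecutive values of $j$. By Lemma 4, this has probability at most $Je^{-\ell^4}$. There are at most $e^{\ell^3}$ choices of $(S,U)$.

Among any $\ell^2$ $k$-cubes, at least $\ell^2/6^d$ have independent statuses. By (1), more than $\ell^2$ bad $k$-cubes occur within distance $2\ell_{k+1}$ of $Q$ with probability at most $e^{-2\ell}$.

These events have total probability at most $e^{-\ell}$. We show that $Q$ is good outside them.

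*(G1).* Follow the path. Whenever it enters the $(\rho_k+4)$-neighborhood of a bad $k$-cube, skip to its last exit from that neighborhood. At most $\ell^2+1$ subpaths remain, with total displacement at least $|x-y|-3\ell^2\rho_k$. Summing (2) over them gives (G1).

*(G2).* A Schur complement of a matrix bounded below by a positive constant has the same lower bound. So if $S$ has no bad $k$-cube, Lemma 3 suffices. Otherwise let $U$ be the union of the bad $k$-cubes in $S$. Then $\nu_J=0$.

By (3) and (4), the matrix $X_{J+1}-sH_{J+1}$ lies between $X_J^-$ and $X_J^+$ for $0\le s\le2\ell$. Its number of negative eigenvalues is therefore constant. It is invertible for $s\le\ell$: a null vector $w$ would have $g_{J+1}w\ne0$, and increasing $s$ would raise that number. It follows that
$$g_{J+1}X_{J+1}^{-1}g_{J+1}^T\le1/\ell .$$

Let $Y$ be the set of free vertices in $S\setminus V_{J+1}$. The Schur complement of $P_S$ onto $Y$ equals that of $P_{S\setminus U}$ minus $g_{J+1}X_{J+1}^{-1}g_{J+1}^T$. By Lemma 3, it is at least $t_k-\ell^{-1/2}-\ell^{-1}\ge t_{k+1}$. All $(k+1)$-free vertices of $S$ lie in $Y$, so (G2) holds. ∎

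## Appendix B. Proof of Theorem 2

From now on, constants may depend on $\gamma$ and $\alpha$, and $\mu\in[1-\lambda_0,1)$ is arbitrary. A cube is *bad at $\mu+$* if it is bad for all generic values in a right neighborhood of $\mu$. We define *good at $\mu+$* likewise. The next proof shows that one of the two holds. By Fatou's lemma, the bound of Proposition 1 holds at every $\mu+$.

**Lemma 5.** *For $k\ge1$ and two $k$-cubes at distance more than $4\ell_k$, the probability that both are bad at some common $\mu+$ is at most $e^{-\ell_{k-1}/2}$.*

*Proof.* Fix the statuses of the relevant cubes of levels below $i$. This fixes (G1) at level $i$ and the set $Y$ of $i$-free vertices. Condition (G2) can then change only at zeros of the nonzero polynomials $\det(P_S-t_i1_Y)$ and $\det P_{S\setminus Y}$ in $\mu$. Thus each status changes finitely often.

Except with probability $e^{-\ell_k}$, at most $\ell_k^{d+1}$ points lie within distance $2\ell_k$ of a given $k$-cube. Refining level by level, its set of bad values is then a union of at most $\ell_k^{(2d+2)k}$ intervals $[\mu_1,\mu_2)$.

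If two such unions meet, one contains a left endpoint of the other. The two sets are independent. So the probability is at most $2e^{-\ell_k}+2\ell_k^{(2d+2)k}e^{-\ell_{k-1}}$. ∎

Admissibility is used only through the following lemma.

**Lemma 6.** *Let $B$ be a set of at most $N$ vertices with degrees at most $N$, and let $B'\subset B$. Put $\mathsf A=D_B^{-1}A_B$ and $\langle f,g\rangle_D=\langle f,Dg\rangle$. If $u\in\mathbb R^B$ is $D$-orthogonal to every eigenvector of $\mathsf A$ that vanishes on $B'$, then*
$$\max_B|u|\le e^{O(N^{16})}\big(\max_{B'}|u|+\max_B|P_Bu|\big).$$

*Proof.* The matrix $\mathsf A$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$. Let $\mathcal K$ be the span of the vectors $\mathsf A^i1_z$ with $z\in B'$ and $i<N$. Its orthogonal complement is invariant and consists of vectors vanishing on $B'$. Hence $u\in\mathcal K$.

Choose a basis of $\mathcal K$ among these generators. Its Gram matrix has entries bounded by $N+\alpha$. After multiplication by $\prod_{i=0}^N(i+\alpha)^{2N}$, the entries are integer polynomials in $\alpha$. The determinant is then an integer polynomial of degree and logarithmic height $O(N^4)$, and it does not vanish at $\alpha$. By admissibility, the least eigenvalue of the Gram matrix is at least $e^{-O(N^{16})}$.

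Finally, $\mathsf Au=\mu u-D^{-1}P_Bu$, and $\mathsf A$ contracts the maximum norm. Therefore
$$|\langle u,\mathsf A^i1_z\rangle_D|\le(N+\alpha)\big(|u(z)|+(N/\alpha)\max_B|P_Bu|\big).$$
Inverting the Gram matrix proves the claim. ∎

**Lemma 7.** *Let $k$ be large and $R\ge\ell_k$. Suppose that all $k$-cubes within distance $R$ of a vertex $x$ are good at $\mu+$, and that unit cubes within distance $\ell_k$ of $x$ have at most $\delta_k$ points. Let $Pu=0$, with $D^{1/2}u$ orthogonal to all eigenvectors of $\mathcal L$ whose support has diameter at most $\ell_k$. Then*
$$|u(x)|\le e^{-mR/10}\max_{|y-x|\le R}|u(y)| .$$

*Proof.* We may assume that the maximum is $1$. Let generic $\mu'$ decrease to $\mu$. The set $Z_k$ is eventually constant on bounded regions. Let $V$ be the union of the clumps that come within distance $R/2$ of $x$. On $V$,
$$u=G_V(\mu')\big(A1_{V^c}u+(\mu'-\mu)Du\big).$$

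For free $y\in V$, the entry $G_V(\mu')(y,y)$ stays bounded by Lemma 3. So the kernel of $P_V(\mu)$ vanishes at $y$, and the second term contributes zero at $y$ in the limit. The first term is supported on free vertices at distance at least $R/2-1$ from $x$. Thus
$$|u(y)|\le R^{O(1)}e^{-m(R/4-3\delta_k)}$$
for all free $y$ within distance $2\delta_k+1$ of $x$.

Apply Lemma 6 to the clump $B$ of $x$, with $B'$ its free vertices and $N=\delta_k^{d+2}$. An eigenvector on $B$ that vanishes on $B'$ extends by zero to the whole graph, so the orthogonality hypothesis holds. Also, $P_Bu$ involves only the values of $u$ at free neighbors of $B$. Since $N^{16}\le\sqrt{\ell_k}$, the lemma follows. ∎

For $z\in\mathbb Z^d$, let $\mathcal A_k(z)$ be the event that both of the following hold within distance $100\ell_{k+1}$ of $z$.

- Every unit cube has at most $\delta_k$ points.
- No two $k$-cubes at distance more than $4\ell_k$ are bad at a common $\mu+$.

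By Lemma 5, this event fails with probability at most $e^{-\ell_{k-1}/3}$.

Suppose that $\mathcal A_k(z)$ holds and $|x_0-z|\le1$. Let $u$ be as in Lemma 7, with
$$|u(x_0)|>e^{-m\ell_k/10}\max_{|y-x_0|\le\ell_k}|u(y)|.\tag{11}$$
By Lemma 7, some $k$-cube within distance $\ell_k$ of $x_0$ is bad. All bad $k$-cubes in the region therefore lie within distance $7\ell_k$ of $x_0$. A second application gives
$$|u(x)|\le e^{-m|x-x_0|/20}\max_{|y-x|\le|x-x_0|/2}|u(y)|\qquad\text{for }20\ell_k\le|x-x_0|\le20\ell_{k+1}.\tag{12}$$

Almost surely, for each $z$, the event $\mathcal A_k(z)$ holds for all large $k$. Let $\varphi\ne0$ be a polynomially bounded solution of $\mathcal L\varphi=\lambda\varphi$, with $0<\lambda\le\lambda_0$, that is orthogonal to all finitely supported eigenvectors. At a vertex where $\varphi(x_0)\ne0$, condition (11) holds for all large $k$. By (12), $\varphi$ decays exponentially.

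We finish with the usual eigenfunction expansion [23]. Let $\mathcal H$ be the orthogonal complement of the finitely supported eigenvectors, and $E$ the spectral resolution of $\mathcal L$ on $\mathcal H$. Put
$$\varrho=\sum_x(1+|x|)^{-d-1}\langle1_x,E(\cdot)1_x\rangle .$$
For $\varrho$-almost every $\lambda$, the matrix of derivatives $d\langle1_x,E1_y\rangle/d\varrho$ is nonzero. Its columns are polynomially bounded solutions orthogonal to the finitely supported eigenvectors. So $\varrho$-almost every $\lambda\in(0,\lambda_0]$ is an eigenvalue, and the spectrum there is pure point. The point $0$ is not an eigenvalue, since $D-A\ge\alpha$.

The eigenvectors in $\mathcal H$ with eigenvalue at most $\lambda_0$ decay exponentially. On $\mathcal H^\perp$, the Gram–Schmidt process gives a basis of finitely supported eigenvectors. ∎

## Appendix C. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

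We may perturb $v$ and the eigenvalues $\lambda_i$ of $L$, keeping $(\varphi_i)$, and pass to a limit by compactness of the orthogonal group. So assume that the $\lambda_i$ are distinct and that $p_i=\langle\varphi_i,v\rangle^2>0$. The eigenvalues $\hat\lambda_j$ of $L-vv^T$ then interlace them strictly, and $\hat p_j=\langle\psi_j,v\rangle^2>0$. Moreover,
$$\langle\varphi_i,\psi_j\rangle^2(\lambda_i-\hat\lambda_j)^2=p_i\hat p_j.\tag{13}$$

Let $F$ and $\hat F$ be the Stieltjes transforms of $\sigma=\sum p_i\delta_{\lambda_i}$ and $\hat\sigma=\sum\hat p_j\delta_{\hat\lambda_j}$. Since $\hat F=F/(1-F)$, we have $\operatorname{Im}F\cdot\operatorname{Im}\hat F\le1$. This inequality is standard in rank-one perturbation theory [24].

Define
$$R_i=\inf\{R>0:\sigma([\lambda_i-2R,\lambda_i+2R])>qp_i\}\in(0,\infty],$$
and define $\hat R_j$ in the same way from $\hat\sigma$. If $R_i$ is finite, then $\operatorname{Im}F(\lambda_i+\mathrm iR_i)\ge qp_i/(5R_i)$. By (13),
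$$\sum_{j:\,|\hat\lambda_j-\lambda_i|\ge R_i}\langle\varphi_i,\psi_j\rangle^2\le\frac{2p_i}{R_i}\operatorname{Im}\hat F(\lambda_i+\mathrm iR_i)\le\frac{10}q .$$
The same bound holds with the two matrices exchanged. So the pairs outside
$$\mathcal I=\{(i,j):|\lambda_i-\hat\lambda_j|<\min(R_i,\hat R_j)\}$$
contribute at most $20n/q$.

Fix $j$ and consider the indices $i$ with $(i,j)\in\mathcal I$ and $R_i\ge\hat R_j$. Choose the one with least $p_i$. The eigenvalues of all the others are at distance less than $2R_i$ from $\lambda_i$, so the total weight is at most $qp_i$. Hence there are at most $q$ such indices. By symmetry, $|\mathcal I|\le2qn$. ∎

### B. Proof of Theorem 1

Rescale the torus to side $1/r_n$ and lift the points periodically to $\mathbb R^d$. We use two comparisons with the Poisson process. First, $\mathcal X_n$ is the Poisson process on the torus conditioned on an event of probability at least $c/\sqrt n$. Second, in a region of polylogarithmic volume the two processes are at total variation distance $n^{-1+o(1)}$.

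Let $k_n$ be the least $k$ with $\ell_{k-1}\ge\log^2n$, so that $\ell_{k_n}$ is polylogarithmic. By the first comparison and Lemma 5, with probability tending to one the two conditions defining $\mathcal A_{k_n}$ hold throughout $[-2/r_n,2/r_n]^d$, with distances between cubes measured on the torus. We work on this event.

Let $\mathcal C$ be the span of the eigenvectors of $\mathcal L(\mathcal X_n)$ whose support has diameter at most $\ell_{k_n}$. Fix $0<\varepsilon_1<1/2$. We first construct an eigenbasis of $\mathcal L(\mathcal X_n)$.

*The space $\mathcal C^\perp$.* Fix a large $k_1$. Call a vertex exceptional if it lies within distance $100\ell_{k+1}$ of a lattice point $z$ of the fundamental domain for which $\mathcal A_k(z)$ fails, with $k_1\le k<k_n$. By the second comparison and the Cauchy–Schwarz inequality, the expected number of exceptional vertices is at most
$$O(n)\sum_{k\ge k_1}\ell_{k+1}^de^{-\ell_{k-1}/6}+o(n)\le\varepsilon_1n .$$

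Let $\varphi\in\mathcal C^\perp$ be a unit eigenvector with eigenvalue at most $\lambda_0$. Let $x_0$ maximize $|u|$, where $u=D^{-1/2}\varphi$, and let $z$ be its integer part. Then (11) holds at every scale. Let $k\ge k_1$ be least such that $\mathcal A_{k'}(z)$ holds for $k\le k'<k_n$.

We apply (12) at the scales $k,\dots,k_n$. At the last scale it covers all remaining distances on the torus. This gives
$$|u(x)|\le\alpha^{-1/2}e^{-m|x-x_0|/20}\qquad\text{for }|x-x_0|\ge20\ell_k .$$
Unit cubes near such an $x$ have at most $|x-x_0|$ points. So, for large $k_1$, the mass of $\varphi$ beyond distance $20\ell_k$ from $x_0$ is at most $\varepsilon_1$.

If $k=k_1$, the remaining mass lies on a bounded number of vertices. If $k>k_1$, it lies on exceptional vertices. The number of orthonormal vectors of this second kind is at most twice the number of exceptional vertices.

*The space $\mathcal C$.* Let $R^df(R)$ be the expected dimension of the span of the eigenvectors of $\mathcal L(\mathcal P)$ supported in $[0,R)^d$. Packing cubes shows that $f(R)\to f_\infty=\sup f<\infty$.

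Pack $\lfloor1/(r_nR)\rfloor^d$ disjoint cubes of side $R$ into the torus. Let $\mathcal C_R$ be the orthogonal sum of the corresponding spans for $\mathcal L(\mathcal X_n)$. Each span is determined locally. Hence, for $R$ at most polylogarithmic,
$$\mathbb E\dim\mathcal C_R=(f(R)+o(1))r_n^{-d}.$$

Take $R=\ell_{k_n}^2$. A generator of $\mathcal C$ either lies in $\mathcal C_R$ or is supported within distance $\ell_{k_n}$ of the complement of the open cubes. That region has $o(n)$ vertices in expectation. So $\mathbb E\dim\mathcal C\le(f_\infty+o(1))r_n^{-d}$.

For a large fixed $R$, it follows that $\mathcal C_R\subset\mathcal C$ has expected codimension at most $\varepsilon_1n$. Choose an orthonormal eigenbasis of $\mathcal C_R$ whose vectors are supported in single cubes. For large $M_0$, the expected number of these vectors in cubes with more than $M_0$ points is at most $\varepsilon_1n$.

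After enlarging $M_0$, we have an orthonormal eigenbasis $(\varphi_i)$ of $\mathcal L(\mathcal X_n)$ and an index set $\mathcal B$ of expected size at most $4\varepsilon_1n$ with the following property. If $i\notin\mathcal B$ and $\lambda_i\le\lambda_0$, then $\varphi_i$ has mass at least $1-\varepsilon_1$ on $M_0$ vertices.

*The rank-one term.* Apply Lemma 1, and put
$$\mathcal I_j=\{i\notin\mathcal B:(i,j)\in\mathcal I,\ \lambda_i\le\lambda_0\}.$$
By (13), the pairs with $\lambda_i>\lambda_0$ and $\hat\lambda_j\le\lambda_*$ have total squared overlap at most $(\lambda_0-\lambda_*)^{-2}$. Hence
$$\sum_{j:\,\hat\lambda_j\le\lambda_*}\ \sum_{i\notin\mathcal I_j}\langle\varphi_i,\psi_j\rangle^2\le\frac{20n}q+|\mathcal B|+O(1).$$

All but $2n/q$ indices $j$ have $|\mathcal I_j|\le q^2$. For these, the vector $\sum_{i\in\mathcal I_j}\langle\varphi_i,\psi_j\rangle\varphi_i$ has mass at most $q^2\varepsilon_1$ outside some $M=q^2M_0$ vertices. Summed over all $\hat\lambda_j\le\lambda_*$, the mass of $\psi_j$ outside its $M$ largest coordinates is therefore at most
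$$42n/q+2q^2\varepsilon_1n+2|\mathcal B|+O(1).$$
Choose $q$ large and then $\varepsilon_1$ small. By Markov's inequality, this is at most $\varepsilon^2n$ with probability at least $1-\varepsilon$, which proves the theorem. ∎

## Appendix D. Proof of Lemma 2

(i) Fix $\lambda\in(0,1)$ and $\varepsilon>0$. Choose $\xi$ so that the average of $\cos(\xi\cdot x)$ over the unit ball is $1-\lambda$. Multiplying $\cos(\xi\cdot x)$ by a slowly varying cutoff gives a continuous $f$ supported in some $[-R,R]^d$. Its average over unit balls differs from $(1-\lambda)f$ by less than $\varepsilon\|f\|_{L^2}$ in $L^2$.

Divide $[-R-2,R+2]^d$ into very small equal cubes, and suppose that each contains exactly one point. Riemann sums then give $\|(\mathcal L-\lambda)f\|\le2\varepsilon\|f\|$ on the vertices.

This event has positive probability. Except with exponentially small probability, it occurs in at least $cn$ disjoint boxes of the torus. The test vectors and their residuals have disjoint supports for different boxes. So $\mathcal L(\mathcal X_n)$ has at least $cn$ eigenvalues within $2\varepsilon$ of $\lambda$. By interlacing, $\hat{\mathcal L}(\mathcal X_n)$ loses at most one of them.

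Suppose that $\mathcal P$ percolates. With positive probability, the points outside the box form an infinite component with a vertex at $\|\cdot\|$-distance less than $1$ from the box. For a fine enough subdivision, the filled box is attached to that component with positive probability. Ergodicity gives the second claim.

(ii) By interlacing, the second eigenvalue of $\hat{\mathcal L}$ lies between the two smallest eigenvalues of $\mathcal L$. These are at least $\alpha/(\Delta+\alpha)$, where $\Delta$ is the maximum degree. A union bound gives $\Delta\le(1+\varepsilon)\log n/\log\log n$ with probability tending to one.

Conversely, let $s=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. A box of fixed size has $s$ points in its central cell, and no others, with probability $n^{-1+\varepsilon+o(1)}$. So, with probability tending to one, there are two isolated cliques on $s$ vertices. Each gives $\mathcal L$ the eigenvalue $\alpha/(s-1+\alpha)$. ∎
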